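\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,setspace}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\begin{document}
\onehalfspacing

\title{Uniformly Improving the Quasi-Unconstrained Estimator Under Many Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quasi-unconstrained estimator is asymptotically normal at a boundary, but it discards the constraints. The constrained estimator uses them, but it can be less accurate for individual parameters and can invalidate Wald tests. I study the estimator that moves a fraction $t\in(0,1]$ of the way from the quasi-unconstrained estimate to its inverse-variance-weighted projection onto the parameter space. In the Gaussian limit experiment with $J\ge4$ parameters, it weakly improves the entire mean squared error matrix, for every closed convex parameter space and every true value in it, if and only if $t\le 2/(J-1)$. At any given level $\alpha\le0.05$, the same bound is necessary and sufficient for the usual two-sided tests of single linear restrictions to control size over all such spaces. If $t\le2/(J+1)$, the usual Wald test of every subvector controls size at every level. The size results hold uniformly in large samples under the conditions of Fry (2026) when the constraints are convex. On a ball of suitable radius, no estimator that weakly improves the mean squared error matrix can guarantee a total gain that is larger by more than a constant factor.
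\end{abstract}

\section{Introduction}

Near the boundary of the parameter space, a constrained extremum estimator behaves like the projection of a normal vector \citep{Geyer,Andrews}. \citet{Ketz} restores normality by taking one Newton--Raphson step from the constrained estimate. \citet{Fry} shows that the resulting quasi-unconstrained estimator (QUE) delivers uniformly valid tests when the constraints interact, and that its orthogonalized version does so with high-dimensional nuisance parameters. Normality has a cost, however. To first order, the QUE and its Wald confidence sets are what a researcher would report who had never heard of the constraints. Fry observes that tests centered at the constrained estimate can err in either direction, and closes by asking how constraints that involve nuisance parameters should be used. His question concerns power. I answer its counterpart for estimation and coverage: how far can all of the constraints be imposed at once without harming any parameter?

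I consider the weighted average that puts weight $1-t$ on the QUE and weight $t$ on its minimum distance projection onto a closed convex set $\Theta\subseteq\R^J$. Standard errors and critical values are left as they are. For $J\ge4$, the main result is that in the Gaussian limit experiment
\[
 t\le \frac{2}{J-1}
\]
is necessary and sufficient for this estimator to have weakly smaller mean squared error than the QUE for every linear combination, every such $\Theta$, and every true value in $\Theta$. The same condition is necessary and sufficient for all two-sided tests of single linear restrictions to remain valid at a given level $\alpha\le0.05$. Under the slightly stronger condition $t\le2/(J+1)$, the Wald statistic of every subvector is stochastically smaller than chi-squared. Recentering then weakly raises the coverage of every Wald confidence set without changing its shape or volume. The weights do not depend on the covariance matrix, the number of inequalities, or how they interact.

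Whether correct inequality constraints improve the estimate of every linear combination is a question that goes back at least to \citet{Rothenberg}. For the fully constrained estimator, $t=1$, there are positive answers in special cases. These include coordinates of independent ordered means \citep{Kelly,HP} and one or two linear inequalities \citep{RS}. With one inequality, \citet{RSF} show that recentering also improves simultaneous confidence intervals. It is therefore already known that the QUE can be improved by picking a single supporting half-space and ignoring the other constraints. When all constraints are imposed, the answer is negative in general. \citet{Lee} and \citet{HP} show this for comparisons of many treatments with a control, and \citet{FRS} for orthants and circular cones; see also \citet{IM}. \citet{vanEeden} surveys estimators designed for particular cones and functionals. \citet{KT} shrink toward a convex set to reduce total squared error, and \citet{FK} choose the projection metric to suit a given loss. I am not aware of an earlier rule that uses the whole of an arbitrary convex set and protects every linear combination in arbitrary dimension.

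The econometric literature has concentrated on one hypothesis at a time. \citet{Ketz} and \citet{Fry} bring the constraints back through a conditional likelihood ratio statistic, and \citet{SE} obtain chi-squared limits for score statistics near a boundary. \citet{KM} shorten intervals under sign restrictions, and \citet{Cox} constructs an interval that is never longer than the usual one when there is a single inequality. The estimator here is complementary to these methods. It gives one vector of estimates that can be reported with the usual standard errors and used for any linear hypothesis.

The proofs use integration by parts in the manner of \citet{Stein}. They also decompose the normal distribution along curves leaving a convex set, which adapts the decomposition along normal rays used by \citet{KT}. The passage to large samples uses Fry's device of extracting a limit of the rescaled parameter spaces, and the upper bound on attainable gains uses the differential inequality method of \citet{HL}.

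Section~\ref{s:model} defines the estimator. Section~\ref{s:gauss} gives the results for the Gaussian experiment. Section~\ref{s:uniform} derives uniform size control and shows that, for linear inequalities, only those that nearly bind need to be counted. Section~\ref{s:gain} bounds what any other estimator could achieve, and Section~\ref{s:disc} discusses limitations. All proofs are in Appendix A.

\section{Model and Estimator}\label{s:model}

Let $\gamma\in\Gamma$ index the distribution of the data and let $\theta(\gamma)\in\R^J$ be the parameter. For a sequence $\gamma_n$, write $\theta_n=\theta(\gamma_n)$. The researcher has an estimator $\tilde\theta$, which need not satisfy the constraints, and a variance estimator $\hat\Sigma$.

\begin{assumption}\label{A1}
$\Theta\subseteq\R^J$ is a known closed convex set, and $\theta(\gamma)\in\Theta$ for all $\gamma\in\Gamma$.
\end{assumption}

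\begin{assumption}\label{A2}
For every sequence $\gamma_n\in\Gamma$, every subsequence has a further subsequence along which $\sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,\Sigma)$ and $\hat\Sigma\overset{p}{\to}\Sigma$ for some positive definite $\Sigma$.
\end{assumption}

Assumption~\ref{A2} holds for the QUE under Assumptions 1 and 2 of \citet{Fry}, and for the orthogonalized QUE under his Assumptions 1 and 3. In the second case $\theta$ excludes the high-dimensional nuisance parameter. The set $\Theta$ may be larger than the parameter space of the model. Bounds imposed only for compactness can be dropped, and a nonconvex space can be replaced by its closed convex hull.

For $t\in(0,1]$, define the \emph{partially constrained estimator}
\begin{equation}\label{eq:est}
 \tilde\theta_t=(1-t)\tilde\theta+t\bar\theta,\qquad
 \bar\theta=\arg\min_{\theta\in\Theta}\,(\tilde\theta-\theta)'\hat\Sigma^{-1}(\tilde\theta-\theta).
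\end{equation}
When the initial constrained estimator is asymptotically equivalent to $\bar\theta$, this amounts to multiplying Ketz's Newton--Raphson step by $1-t$. The parameter of interest is $\beta=A\theta$, where $A$ is $K\times J$ with rank $K\ge1$. The Wald statistic for $\beta=\beta_0$ is
\[
 \hat W_t(\beta_0)=n(A\tilde\theta_t-\beta_0)'(A\hat\Sigma A')^{-1}(A\tilde\theta_t-\beta_0).
\]

In the Gaussian experiment we observe $Y\sim N(\theta,\Sigma)$, where $\Sigma$ is known and positive definite and $\theta\in\Theta$. Let $\Pi Y$ be the projection of $Y$ onto $\Theta$ in the metric $\Sigma^{-1}$. The counterparts of $\tilde\theta_t$ and of the Wald statistic at the true value are
\[
 T_t=(1-t)Y+t\,\Pi Y,\qquad W_t=(T_t-\theta)'A'(A\Sigma A')^{-1}A(T_t-\theta).
\]

Nuisance parameters that do not enter the constraints play no role. Let $N(\Theta)$ be the largest linear subspace with $\Theta+N(\Theta)=\Theta$. The number of \emph{constrained nuisance directions} is
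\[
 L(\Theta,A)=\dim\ker A-\dim\bigl(\ker A\cap N(\Theta)\bigr).
\]
Always $L(\Theta,A)\le J-K$. If the constraints depend on $\theta$ only through $B\theta$, then also $L(\Theta,A)\le\operatorname{rank}B$.

\section{Gaussian Setting}\label{s:gauss}

The first proposition is the main result.

\begin{proposition}[Sharp Weight]\label{P:main}
Fix $J\ge4$, a positive definite $\Sigma$, $t\in(0,1]$, and $\alpha\in(0,0.05]$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $t\le2/(J-1)$.
\item $\E_\theta[(T_t-\theta)(T_t-\theta)']\preceq\Sigma$ for every closed convex $\Theta\subseteq\R^J$ and every $\theta\in\Theta$.
\item $P_\theta(W_t>z_{1-\alpha/2}^2)\le\alpha$ for every closed convex $\Theta\subseteq\R^J$, every $\theta\in\Theta$, and every nonzero $1\times J$ matrix $A$.
\end{enumerate}
When they hold,
\begin{equation}\label{eq:gain}
 \E_\theta[(T_t-\theta)(T_t-\theta)']\preceq\Sigma-t\Bigl(\frac2{J-1}-t\Bigr)\E_\theta[(Y-\Pi Y)(Y-\Pi Y)'].
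\end{equation}
\end{proposition}

By \eqref{eq:gain}, a weight below the threshold strictly improves every linear combination that the projection changes with positive probability. A small reduction in the weight extends the conclusion to joint hypotheses and to all levels.

\begin{proposition}[Every Subvector and Every Level]\label{P:all}
Let $\Theta$ be closed and convex, $\theta\in\Theta$, and $L=\max\{L(\Theta,A),2\}$. Suppose that $0<t\le2/(L+3)$, or that $K=1$ and $0<t\le2/(L+2)$. Then
\[
 P_\theta(W_t>c^2)\le P(\chi^2_K>c^2)\qquad\text{for all }c>0.
\]
In particular, if $J\ge4$ and $0<t\le2/(J+1)$, this holds for every $K$ and every $A$.
\end{proposition}

For $K=1$, this says that $AT_t$ is at least as good as $AY$ under every loss that increases in the absolute error. Proposition~\ref{P:main} is a consequence of the next two results, which are stated in terms of the number of nuisance directions.

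\begin{proposition}[Scalar Parameters]\label{P:scalar}
Let $\Theta$ be closed and convex, $\theta\in\Theta$, $K=1$, $L=\max\{L(\Theta,A),3\}$, and $0<t\le2/L$. Then $\E_\theta W_t\le1$, and $P_\theta(W_t>c^2)\le P(\chi_1^2>c^2)$ whenever $c^2\ge3.8$.
\end{proposition}

\begin{proposition}[Necessity]\label{P:nec}
Fix $\Sigma$, $A$, $c>0$, and $t\in(0,1]$ with $t(J-K)>2$. There are a closed convex set $\Theta$ and $\theta\in\Theta$ for which $P_\theta(W_t>c^2)>P(\chi^2_K>c^2)$ and $\E_\theta W_t>K$.
\end{proposition}

The set in Proposition~\ref{P:nec} explains the constant. Take $\Sigma=I_J$ and a circular cone of small half-angle $\omega$ whose axis is the scalar parameter of interest. Let the true value lie on the axis, far from the apex but where the cone is still thin. With $L=J-1$, the partial projection lowers the part of the mean squared error due to noise along the axis by about $2t\omega^2$. The noise in the $L$ nuisance coordinates always pushes the estimate toward the wide end of the cone, which adds about $t^2L\omega^2$. The net change is $t(tL-2)\omega^2$. The substance of Proposition~\ref{P:main} is that no other convex set calls for a smaller weight.

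The proof of sufficiency has three steps. First, conditional on the nuisance statistic of \citet{Ketz} and \citet{Fry}, convexity bounds $W_t$ in terms of two numbers: a weighted distance to $\Theta$ and the norm of its gradient in $\beta$ at the true value (Lemma~\ref{L:cond}). Second, along a curve of steepest ascent of that distance, the second number can only fall, while the density of the first obeys a differential inequality (Lemma~\ref{L:flow}). This removes $\Theta$ from the problem. Third, the conditional bound satisfies an exact identity under an exponential weight (Lemma~\ref{L:F}). The identity supplies the function against which the differential inequality is integrated.

\begin{remark}[Unknown Scale]
In a normal linear regression with fixed regressors of full rank and homoskedastic errors, $T_t$ does not depend on the error variance and is independent of the unrestricted residual variance. Since Proposition~\ref{P:all} holds for all $c$, the usual Student and $F$ confidence sets remain valid in finite samples when recentered at $T_t$ with its weights.
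\end{remark}

\section{Uniform Inference}\label{s:uniform}

Let $CP_n(\gamma)$ be the probability under $\gamma$ that $\hat W_t(A\theta(\gamma))$ does not exceed the $1-\alpha$ quantile of $\chi^2_K$. As in \citet{Fry}, let $AsySz=\liminf_n\inf_{\gamma\in\Gamma}CP_n(\gamma)$. For $\alpha\in(0,1)$, define
\[
 \tau(L)=\begin{cases}
 2/\max\{L,3\}&\text{if $K=1$ and $\alpha\le0.05$,}\\
 2/(\max\{L,2\}+2)&\text{if $K=1$ and $\alpha>0.05$,}\\
 2/(\max\{L,2\}+3)&\text{if $K\ge2$.}
 \end{cases}
\]

\begin{proposition}[Uniform Size Control]\label{P:asy}
If Assumptions~\ref{A1} and~\ref{A2} hold and $0<t\le\tau(L(\Theta,A))$, then $AsySz\ge1-\alpha$. If instead $t\in(0,1]$ and $t(J-K)>2$, then for $A=(I_K,0)$ and each $\alpha\in(0,1)$ there is a model satisfying both assumptions, with $\Theta$ compact, in which $AsySz<1-\alpha$.
\end{proposition}

A model may have many inequalities of which only a few are close to binding. Suppose that $\Theta=\{\theta:B_i\theta\le d_i,\ i=1,\dots,p\}$, and let $a_n>0$ satisfy $a_n\to0$ and $\sqrt na_n\to\infty$. For $y\in[1,2]$, let $\hat\Theta(y)$ be the polyhedron defined by those inequalities with $d_i-B_i\tilde\theta\le ya_n$, and set
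\[
 \hat t=\int_1^2\tau\bigl(L(\hat\Theta(y),A)\bigr)\,dy.
\]
This is a form of the moment selection of \citet{AS}. Averaging over $y$ keeps $\hat t$ from being random in the limit. The projection in \eqref{eq:est} is still onto $\Theta$.

\begin{proposition}[Counting Nearly Binding Constraints]\label{P:adapt}
If $\Theta$ is such a polyhedron and Assumptions~\ref{A1} and~\ref{A2} hold, then the Wald test with $t=\hat t$ satisfies $AsySz\ge1-\alpha$. Under a fixed $\gamma$, $\hat t\overset{p}{\to}\tau(L(\Theta_\gamma,A))$, where $\Theta_\gamma$ is defined by the inequalities that bind at $\theta(\gamma)$.
\end{proposition}

\subsection{Random Coefficient and Monotone Treatment Applications}

Consider larger versions of the two models in \citet{Fry}, and suppose that Assumption~\ref{A2} holds. With three correlated random coefficients, let $\Theta$ impose only that their covariance matrix is positive semidefinite. Then $L(\Theta,A)\le6$ however many regressors there are. The weight $2/9$ is valid for all Wald tests, and $2/5$ is valid for a 5\% test of one entry of that matrix.

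With three binary interventions there are $J=7$ treatment effects, and monotonicity imposes twelve interacting inequalities. The weight $1/4$ is valid for all Wald tests, and $1/3$ is valid for a 5\% test of any one contrast. If at most three of the inequalities bind, the data-dependent weight for the latter test converges to $2/3$.

\section{Limits on the Gain}\label{s:gain}

The gain is substantial in moderate dimensions. If $\Theta$ is a half-space with $\theta$ on its boundary, the mean squared error of the constrained linear combination is multiplied by $[1+(1-t)^2]/2$. At $t=2/(J-1)$ this is $5/9$ for $J=4$ and about $0.80$ for $J=10$, against $1/2$ for the full projection. The gain per parameter does vanish as $J$ grows, and one may wonder whether this comes from restricting attention to fixed weighted averages. The next result shows that, for some parameter spaces, no estimator escapes it.

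\begin{proposition}[All Estimators]\label{P:limit}
Let $J\ge4$, $\Sigma=I_J$, and $\Theta=\{\theta:\norm\theta\le\sqrt J/2\}$. With $t=2/(J-1)$,
\[
 J-\E_\theta\norm{T_t-\theta}^2\ge8/9\qquad\text{for all }\theta\in\Theta.
\]
If $T(Y)$ is any estimator with $\E_\theta[(T-\theta)(T-\theta)']\preceq I_J$ for all $\theta\in\Theta$, then
\[
 \bigl(J-\E_\theta\norm{T-\theta}^2\bigr)+\E_\theta\norm{T-Y}^2\le64\qquad\text{for some }\theta\in\Theta.
\]
If $J>256$, no such estimator takes all of its values in $\Theta$.
\end{proposition}

On this set, the partially constrained estimator attains the best guaranteed total gain up to a factor that does not depend on $J$. The last statement shows that an estimator which protects every linear combination must sometimes be allowed to violate the constraints, as both the QUE and $T_t$ do.

\section{Discussion}\label{s:disc}

For a given hypothesis with $L=J-K\ge3$ nuisance parameters, the largest weight that is safe for all convex sets is exactly $2/L$ for scalar mean squared error and for scalar tests at levels up to 5\%. For higher levels and for joint hypotheses I have shown only that all weights up to $2/(L+3)$ are safe (up to $2/(L+2)$ if $K=1$) and that no weight above $2/L$ is. I do not know whether $2/L$ is the exact threshold there. I have not tried to optimize the weight for $L\le2$, and a particular $\Theta$ may tolerate more than the worst case does.

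The results concern accuracy and the coverage of two-sided confidence sets. They do not say that the recentered test is more powerful against every alternative, and they do not cover one-sided tests. They require that the constraints be correct and that the projection use the inverse of the asymptotic variance. An extremum estimator based on another metric, such as identity-weighted GMM, should be replaced by $\bar\theta$ in \eqref{eq:est}. Finally, the Gaussian results are exact for each $J$, whereas the large-sample results hold $J$ fixed.

\section*{Appendix A. Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notational Notes}: $\phi$ and $\bar\Phi$ are the standard normal density and upper tail probability, and $\norm\cdot$ is the Euclidean norm. The following reductions and notation apply to Propositions~\ref{P:all} and~\ref{P:scalar} and to Lemmas~\ref{L:cond}--\ref{L:curv}, which are at the end. In all of these, $0<t<1$.

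\emph{Coordinates.} The estimator is equivariant under invertible affine maps, and $W_t$ depends on $A$ only through its row space. We may therefore take $\theta=0$, $\Sigma=I$, and $A=(I_K,0)$. Coordinates along $\ker A\cap N(\Theta)$ separate from the projection and can be deleted, and unconstrained nuisance coordinates can be added, without changing $W_t$. Thus $Y=(Z,X)$ is standard normal in $\R^K\times\R^L$, with $L$ as in the proposition, $0\in\Theta$, and $W_t=\norm{\hat b}^2$, where $\hat b$ is the first block of $T_t$.

\emph{Smoothing.} We may also take $\Theta$ to be compact with a $C^\infty$ boundary and with $0$ in its interior. Let $\mathbb B$ be the unit ball. By smooth approximation of convex bodies \citep[Section 3.4]{Schneider}, there are such sets $\Theta_i$ between $(\Theta\cap i\mathbb B)+i^{-1}\mathbb B$ and $(\Theta\cap i\mathbb B)+2i^{-1}\mathbb B$. The projections of a point $y$ onto $\Theta_i$ are bounded. Their limit points lie in $\Theta$ and are no farther from $y$ than $\Pi y$, so they converge to $\Pi y$. By Fatou's lemma, upper bounds on $P(W_t>c^2)$ and $\E W_t$ pass from $\Theta_i$ to $\Theta$.

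\emph{Distance and slope.} Put $s=t/(1-t)$, $\nu=tL/2$, and
\[
 U(b,x)=\min_{(\beta,\delta)\in\Theta}\bigl(s\norm{b-\beta}^2+t\norm{x-\delta}^2\bigr)^{1/2},\qquad G(x)=\tfrac12U(0,x)^2.
\]
After rescaling the coordinates, $U$ is the distance to a smooth convex body. It is therefore convex and is smooth outside $\Theta$, and $U^2$ is continuously differentiable everywhere. When $G(x)>0$, let
\[
 \sigma(x)=\norm{\nabla_bU(0,x)},\qquad\kappa(x)=\norm{\nabla_xU(0,x)}^2.
\]
When $G(x)=0$, let $\sigma(x)=0$. Let $v(x)=-\nabla_bU(0,x)/\sigma(x)$ if $\sigma(x)>0$, and let $v(x)$ be the first coordinate vector otherwise. Put $Z_v=v(X)'Z$. Then $X$, $Z_v\sim N(0,1)$, and $\norm Z^2-Z_v^2\sim\chi^2_{K-1}$ are independent.

\emph{The comparison variable.} Throughout, $u=\sqrt{2g}$ and $S=\sigma^2$. Let
\[
 m=\min\{K,2\},\qquad\rho(j)=(1+mj^2)^{1/m},\qquad a=1+(m-1)s.
\]
With $g=G(X)$ and $\sigma=\sigma(X)$, define the nonnegative variable
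\begin{equation}\label{eq:zeta}
 \zeta=\max\Bigl\{\max_{0\le j\le\sigma}\frac{Z_v+ju}{\rho(j)},\ -\frac{Z_v+\sigma u}{\rho(\sigma)}\Bigr\}.
\end{equation}
For $c>0$ we have $P(\zeta>c\mid X)=2\bar\Phi(c)+q(G(X),\sigma(X))$, where
\begin{equation}\label{eq:q}
 q(g,\sigma)=\bar\Phi\Bigl(\min_{0\le j\le\sigma}\{c\rho(j)-ju\}\Bigr)+\bar\Phi\bigl(c\rho(\sigma)+\sigma u\bigr)-2\bar\Phi(c).
\end{equation}
Since $q(g,0)=0$, the event $G(X)=0$ contributes nothing to $\E\,q(G(X),\sigma(X))$. Finally, let
\begin{equation}\label{eq:F}
 F(g,\sigma)=-\frac{e^{ag}}{g}\int_0^ge^{-ay}q(y,\sigma)\,dy,\qquad H=gF.
\end{equation}
Subscripts $g$ and $\sigma$ denote partial derivatives. The function $F$ is locally Lipschitz and is bounded near $g=0$. Differentiation gives $H_g=aH-q$, that is,
\begin{equation}\label{eq:ode}
 q=(ag-1)F-gF_g.
\end{equation}

\medskip\noindent\textbf{Proof of Proposition~\ref{P:main}}
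\begin{proof}
For $K=1$ we have $\max\{L(\Theta,A),3\}\le J-1$, and $z_{1-\alpha/2}^2>3.8$. Statement (ii) says that $\E_\theta W_t\le1$ for all nonzero row vectors $A$. So (i) implies (ii) and (iii) by Proposition~\ref{P:scalar}. If (i) fails, both fail by Proposition~\ref{P:nec}.

For \eqref{eq:gain}, write the mean squared error matrix as $\Sigma-tV_1+t^2V_2$, where $V_2=\E_\theta[(Y-\Pi Y)(Y-\Pi Y)']$ and $V_1$ does not depend on $t$. Statement (ii) at $t=2/(J-1)$ gives $V_1\succeq2V_2/(J-1)$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:all}}
\begin{proof}
By Lemma~\ref{L:cond} and independence, it is enough to show $P(\zeta>c)\le2\bar\Phi(c)$ for all $c>0$. For this it is enough that $\int q(g,\sigma(g))\mu(g)\,dg\le0$ along each curve of Lemma~\ref{L:flow}.

Let $M=a+s/2$. The product $M\nu$ increases in $t$. If $m=2$ and $t=2/(L+3)$, it equals $L(L+4)/[(L+1)(L+3)]$. If $m=1$ and $t=2/(L+2)$, it equals $(L+1)/(L+2)$. Hence $M\nu\le1$. Since $L\ge2$, we have $0<\kappa\le t\le\nu$, and so $0\le1-M\kappa\le1$. By \eqref{eq:ode}, Lemma~\ref{L:F}, and $S<s$,
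\begin{align*}
 M\bigl[(g-\nu)F-\kappa gF_g\bigr]-q
 &=\tfrac s2\,gF+(1-M\nu)F+(1-M\kappa)gF_g\\
 &\ge\tfrac12(s-S)gF\ \ge\ 0.
\end{align*}
Put $f(g)=MF(g,\sigma(g))$. It is nonnegative, locally absolutely continuous, and bounded near zero. Because $F$ is nondecreasing in $\sigma$ and $\sigma(g)$ is nonincreasing, $f'\le MF_g$ almost everywhere. Thus $q(g,\sigma(g))\le(g-\nu)f-\kappa gf'$, and Lemma~\ref{L:flow}(ii) gives the required inequality.

For the last claim, $J\ge4$ implies $L\le J-1$ when $K=1$ and $L\le J-2$ when $K\ge2$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:scalar}}
\begin{proof}
Here $m=a=1$, $\nu\le1$, $\kappa\le t\le2/3$, and $W_t\le\zeta^2$ by Lemma~\ref{L:cond}. Fix a curve from Lemma~\ref{L:flow}.

\emph{Mean squared error.} Let $R$ and $\bar F$ be as in Lemma~\ref{L:quad}, so that $\E[\zeta^2\mid X]=1+R(G(X),\sigma(X))$. Put $f(g)=\bar F(g,\sigma(g))$, for which $f'\le\bar F_g$ as above. Since $\bar F\ge0$ and $\bar F_g\ge0$,
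\[
 R=(g-1)\bar F-g\bar F_g\le(g-\nu)\bar F-\kappa g\bar F_g\le(g-\nu)f-\kappa gf'.
\]
Lemma~\ref{L:flow}(ii) gives $\int R\mu\le0$. Hence $\E W_t\le1$.

\emph{Tail probability, step 1: the slope can be held constant.} Let $c^2\ge3.8$. For $\sigma>0$ put $y=2c\sigma/u$, so that $y^2=2c^2S/g$. By \eqref{eq:qsigma} below, $q_\sigma(g,\sigma)>0$ if and only if $y<1$ and
\begin{equation}\label{eq:sign}
 (1+S)g>\frac1{2y}\log\frac{1+y}{1-y}=\sum_{i\ge0}\frac{(2c^2S/g)^i}{2i+1}.
\end{equation}
If $g\le1$ this never holds, because the right side is at least $1+2c^2S/3\ge1+S$. If $g>1$ it holds on an interval of $S$ with left endpoint zero, because it holds at $S=0$, the left side is linear in $S$, and the right side is convex. If it holds at $(g,S)$, it also holds at all larger $g$. So there is a finite nondecreasing function $\sigma^*(g)\ge0$ such that $q(g,\cdot)$ is nondecreasing up to $\sigma^*(g)$ and nonincreasing afterward.

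Let $\bar\sigma=\sup_g\min\{\sigma(g),\sigma^*(g)\}$. As $\sigma(\cdot)$ is nonincreasing and $\sigma^*$ is nondecreasing, $\bar\sigma$ lies between $\sigma(g)$ and $\sigma^*(g)$ for every $g$. Therefore $q(g,\sigma(g))\le q(g,\bar\sigma)$, and it suffices to show $\int q(g,\bar\sigma)\mu\le0$. This is trivial if $\bar\sigma=0$. From now on $q$, $F$, and $H$ are evaluated at the constant $\bar\sigma>0$, while $\kappa(g)$ and $\mu(g)$ are unchanged.

\emph{Step 2: integration.} By Lemma~\ref{L:curv} and \eqref{eq:H} with $C=0$, there is $\epsilon>0$ with
\[
 H_{gg}(g)=\int_0^\infty e^{-y}q_{gg}(g+y)\,dy\ge\epsilon(4-2e^{g/2}).
\]
Since $H(0+)=0$ and $H_g=H-q$ is bounded near zero, $g^2F_g=gH_g-H=\int_0^gyH_{gg}(y)\,dy$. Consequently
\[
 F_g(g)\ge2\epsilon D(g),\qquad D(g)=1-\int_0^1re^{rg/2}\,dr.
\]
Put $w(g)=1-\kappa(g)$, which is positive and nonincreasing. By \eqref{eq:ode},
\[
 q+2\epsilon\,wgD\le q+wgF_g=(g-1)F-\kappa gF_g\le(g-\nu)F-\kappa gF_g.
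\]
Lemma~\ref{L:flow}(ii) gives $\int q\mu\le-2\epsilon\int wgD\mu$. It remains to show $\int wgD\mu\ge0$.

For $i\ge1$, apply Lemma~\ref{L:flow}(ii) with $f=wg^i$ and $\psi=w[g^{i+1}-(1+2i/3)g^i]$. This is allowed because $w'\le0$, $\nu\le1$, and $\kappa\le2/3$. It gives $\int wg^{i+1}\mu\le(1+2i/3)\int wg^i\mu$. Summing the exponential series, for $r\in[0,1]$,
\[
 \int wge^{rg/2}\mu\le\sum_{i\ge0}\frac{(r/2)^i}{i!}\prod_{l=1}^i\Bigl(1+\frac{2l}3\Bigr)\int wg\mu=(1-r/3)^{-5/2}\int wg\mu.
\]
Finally, $\int_0^1r(1-r/3)^{-5/2}\,dr=12-9\sqrt{3/2}<1$, so $\int wgD\mu\ge0$.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:nec}}
\begin{proof}
By equivariance take $\theta=0$, $\Sigma=I$, and $A=(I_K,0)$. Let $L=J-K$, which is at least 3. For small $\omega>0$ let $h=\omega^{-1/4}$ and
\begin{equation}\label{eq:cone}
 \Theta=\{(\beta,\delta)\in\R^K\times\R^L:\norm\delta\le(\beta_1+h)\tan\omega\}.
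\end{equation}
Then $W_t=\xi^2+\sum_{i=2}^KZ_i^2$, where $\xi$ is the first coordinate of $T_t$ and depends only on $(Z_1,X)$. The event $\{|Z_1|<h,\ \norm X>2h\tan\omega\}$ fails with probability $O(\omega^{3L/4})=O(\omega^{9/4})$. On it, $Y$ projects onto the side of the cone, and $\xi$ equals
\[
 \xi^*=(1-t\sin^2\omega)Z_1+\eta,\qquad\eta=t\sin\omega\,(\norm X\cos\omega-h\sin\omega).
\]
Here $\eta$ is independent of $Z_1$, $\E\eta^2=t^2L\omega^2+o(\omega^2)$, and $\E\eta^4=O(\omega^4)$. All moments of $\xi$ and $\xi^*$ are bounded as $\omega\to0$, since $|\xi|\le\norm Y$. H\"older's inequality therefore gives
\[
 \E\xi^2=\E\xi^{*2}+o(\omega^2)=1+t(tL-2)\omega^2+o(\omega^2).
\]
Taylor's formula gives $\bar\Phi(z-y)+\bar\Phi(z+y)=2\bar\Phi(z)+z\phi(z)y^2+O(y^4)$ and $\bar\Phi(z/(1-\epsilon))=\bar\Phi(z)-\epsilon z\phi(z)+O(\epsilon^2)$, both uniformly in $z\ge0$. Hence, uniformly in $z\ge0$,
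\[
 P(|\xi|>z)=2\bar\Phi(z)+t(tL-2)z\phi(z)\omega^2+o(\omega^2).
\]
Condition on $Z_2,\dots,Z_K$ and use this at $z=(c^2-\sum_{i\ge2}Z_i^2)^{1/2}$ on the event $\sum_{i\ge2}Z_i^2<c^2$, which has positive probability. Off that event both $W_t$ and $\norm Z^2$ exceed $c^2$ almost surely. Both claims follow for small $\omega$.
\end{proof}

\noindent\textbf{Proof of Propositions~\ref{P:asy} and~\ref{P:adapt}}
\begin{proof}
Take a subsequence and $\gamma_n$ along which $CP_n(\gamma_n)\to AsySz$ and the convergence in Assumption~\ref{A2} holds. The sets $\mathcal S_n=\sqrt n(\Theta-\theta_n)$ contain zero. Every sequence of subsets of $\R^J$ containing zero has a subsequence that converges in the Painlev\'e--Kuratowski sense \citep[Theorem 4.18]{RW}, so we may assume $\mathcal S_n\to\mathcal S$. The limit is closed and convex, contains zero, and has $N(\mathcal S)\supseteq N(\Theta)$. Hence $L(\mathcal S,A)\le L(\Theta,A)$.

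Suppose $y_n\to y$ and $\Sigma_n\to\Sigma$. The projections of $y_n$ onto $\mathcal S_n$ in the metric $\Sigma_n^{-1}$ are bounded, and their limit points lie in $\mathcal S$. Each point of $\mathcal S$ is a limit of points of $\mathcal S_n$, so these limit points minimize the distance to $y$ over $\mathcal S$. The projections therefore converge. By the extended continuous mapping theorem, $\hat W_t(A\theta_n)\Rightarrow W_t$, where $W_t$ is computed for $Y\sim N(0,\Sigma)$ and the set $\mathcal S$.

Let $c^2$ be the critical value. By the portmanteau theorem and Proposition~\ref{P:all} or~\ref{P:scalar},
\[
 1-AsySz\le P(W_t\ge c^2)=\lim_{z\uparrow c}P(W_t>z^2)\le\alpha.
\]
In the case $K=1$, $\alpha\le0.05$, this uses $c^2>3.8$.

For the converse, let the data be i.i.d.\ $N(\theta,I)$, let $\tilde\theta$ be the sample mean, and let $\hat\Sigma=I$. Take $\Theta=\{\norm\delta\le\beta_1\tan\omega\}\cap\mathbb B$ and $\theta_n=(h/\sqrt n,0,\dots,0)'$, with $\omega$ and $h$ from the preceding proof. Then $\mathcal S$ is the set \eqref{eq:cone}, and $\liminf_nP(\hat W_t(A\theta_n)>c^2)\ge P(W_t>c^2)>\alpha$.

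For Proposition~\ref{P:adapt}, pass to a further subsequence along which $(d_i-B_i\theta_n)/a_n\to h_i\in[0,\infty]$ for each $i$. Since $\sqrt na_n\to\infty$, also $(d_i-B_i\tilde\theta)/a_n\overset{p}{\to}h_i$. Let $\Theta(y)$ be defined by the inequalities with $h_i\le y$. For $y\notin\{h_1,\dots,h_p\}$ we have $P(\hat\Theta(y)=\Theta(y))\to1$, so bounded convergence gives
\[
 \hat t\overset{p}{\to}t_\infty=\int_1^2\tau\bigl(L(\Theta(y),A)\bigr)\,dy.
\]
The inequalities omitted from $\Theta(y)$ satisfy $\sqrt n(d_i-B_i\theta_n)\to\infty$. Thus, if $x_n\in\mathcal S_n$ converges and $x\in N(\Theta(y))$, then $x_n+x\in\mathcal S_n$ eventually. So $N(\Theta(y))\subseteq N(\mathcal S)$ and $0<t_\infty\le\tau(L(\mathcal S,A))$. The size argument above applies with $t_\infty$ in place of $t$. Under a fixed $\gamma$, $h_i=0$ for the binding inequalities and $h_i=\infty$ for the others, which gives the last claim.
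\end{proof}

\noindent\textbf{Proof of Proposition~\ref{P:limit}}
\begin{proof}
Let $r_0=\sqrt J/2$ and $d=\norm{Y-\Pi Y}$. The projection inequality $(Y-\theta)'(Y-\Pi Y)\ge d^2$ gives $\norm{T_t-\theta}^2\le\norm{Y-\theta}^2-t(2-t)d^2$. Since $\norm Y\le d+r_0$ and $\E_\theta\norm Y^2\ge J$, Minkowski's inequality gives $\E_\theta d^2\ge J/4$. The gain is therefore at least $t(2-t)J/4=J(J-2)/(J-1)^2\ge8/9$.

For the second claim let $\Delta=T-Y$ and $b(\theta)=\E_\theta\Delta$. As $\Delta$ is square integrable, $b$ is smooth, with Jacobian $\nabla b=\E_\theta[\Delta(Y-\theta)']$. On $\Theta$ the hypothesis gives
\[
 0\succeq\nabla b+\nabla b'+\E_\theta[\Delta\Delta']\succeq\nabla b+\nabla b'+bb'.
\]
For a unit vector $v$, the function $f(r)=-v'b(rv)$ thus satisfies $f'\ge f^2/2$ on $[0,r_0]$. If $f(r_0/2)>0$, then $f$ stays positive and $(1/f)'\le-1/2$ on $[r_0/2,r_0]$. In every case $f(r_0/2)\le4/r_0$. By the divergence theorem, the average of $-\operatorname{div}b$ over the ball of radius $r_0/2$ is at most $(2J/r_0)(4/r_0)=32$. The claim follows from the identity
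\[
 J-\E_\theta\norm{T-\theta}^2+\E_\theta\norm\Delta^2=-2\operatorname{div}b(\theta).
\]
If $T$ takes values in $\Theta$, then $\E_\theta\norm\Delta^2\ge\E_\theta d^2\ge J/4$, which forces $J\le256$.
\end{proof}

\begin{lemma}\label{L:cond}
$W_t\le\zeta^2+\norm Z^2-Z_v^2$.
\end{lemma}
\begin{proof}
The minimum over $b$ of $\norm{Z-b}^2+s\norm{b-\beta}^2$ is $t\norm{Z-\beta}^2$, attained at $b=(1-t)Z+t\beta$. Therefore $\hat b$ minimizes $\norm{Z-b}^2+U(b,X)^2$, and $Z-\hat b=\nabla_b(U^2/2)(\hat b,X)$. Write $u=U(0,X)$, $\hat u=U(\hat b,X)$, and $b_v=v(X)'\hat b$. Convexity of $U(\cdot,X)$, applied at $\hat b$ and at $0$, gives
\[
 \hat b'(Z-\hat b)\ge\hat u(\hat u-u),\qquad\hat u\ge u-\sigma b_v.
\]
The first inequality is trivial if $\hat u=0$, and the second if $u=0$.

Choose $j\in[0,\sigma]$ as follows. If $b_v\le0$, take $j=\sigma$, so that $\hat u\ge u-jb_v\ge u$. If $b_v>0$ and $\hat u\ge u$, take $j=0$. If $b_v>0$ and $\hat u<u$, take $j=(u-\hat u)/b_v$. In each case $\hat u(\hat u-u)\ge(u-jb_v)(-jb_v)$, so
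\begin{equation}\label{eq:basic}
 \hat b'(Z-\hat b)\ge j^2b_v^2-jub_v.
\end{equation}
Also $b_v(Z_v+ju)\le|b_v|\rho(j)\zeta$ by \eqref{eq:zeta}, because $j=\sigma$ when $b_v\le0$.

If $K=1$, \eqref{eq:basic} reads $\rho(j)b_v^2\le b_v(Z_v+ju)$, so $|\hat b|=|b_v|\le\zeta$. If $K\ge2$, use $\norm Z^2-\norm{\hat b}^2=2\hat b'(Z-\hat b)+\norm{Z-\hat b}^2$ and $\norm{Z-\hat b}^2\ge(Z_v-b_v)^2$. With \eqref{eq:basic} these give
\[
 \norm{\hat b}^2-\norm Z^2+Z_v^2\le2b_v(Z_v+ju)-(1+2j^2)b_v^2\le2|b_v|\rho(j)\zeta-\rho(j)^2b_v^2\le\zeta^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:flow}
The law of $X$ restricted to $\{G>0\}$ is a mixture of measures $\mu(g)\,dg$, each carried by a smooth curve $x(g)$, $g\in(0,\infty)$, with $G(x(g))=g$ and $\int e^g\mu<\infty$. Along each curve the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\kappa$ is smooth and nondecreasing, with $0<\kappa\le t$. The function $\sigma$ is locally absolutely continuous and nonincreasing, with $\sigma^2<s$.
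\item Let $f\ge0$ be locally absolutely continuous on $(0,\infty)$ and bounded near zero. If $\int|\psi|\mu<\infty$ and $\psi\le(g-\nu)f-\kappa gf'$ almost everywhere, then $\int\psi\mu\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U_0=U(0,\cdot)$. On $\{G>0\}$,
\begin{equation}\label{eq:geom}
 x'\nabla G\ge2G,\qquad\operatorname{tr}\nabla^2G\le tL,\qquad\norm{\nabla G}^2=2\kappa G,\qquad\frac{\sigma^2}s+\frac\kappa t=1.
\end{equation}
The first holds because $U_0$ is convex and $U_0(0)=0$. The second holds because $G-t\norm x^2/2$ is a minimum of affine functions and hence concave. The third is the definition of $\kappa$. The fourth holds because the gradient of $U^2/2$ is $(s(b-\beta),t(x-\delta))$, where $(\beta,\delta)$ attains the minimum defining $U$.

By the first relation, $G$ has no critical point in $\{G>0\}$, so $\kappa>0$. The sets $\{g_1\le G\le g_2\}$ are compact. The flow of $V=\nabla G/\norm{\nabla G}^2$ therefore gives a diffeomorphism from $\{G=1\}\times(0,\infty)$ onto $\{G>0\}$ whose second coordinate is the value of $G$. Let $\mu$ be the standard normal density on $\R^L$ times the Jacobian of this map. Fubini's theorem gives the mixture representation. Since $G\le t\norm x^2/2$ and $t<1$, $\E e^{G(X)}<\infty$, and we discard the null set of curves with $\int e^g\mu=\infty$.

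Along a curve, $\kappa'$ has the sign of $\nabla U_0'\,\nabla^2U_0\,\nabla U_0\ge0$. By the last relation in \eqref{eq:geom}, $\kappa\le t$, $\sigma^2<s$, and $\sigma$ is continuous and nonincreasing. It is smooth on the interval where it is positive and is zero afterward, so it is locally absolutely continuous. This proves (i).

Liouville's formula gives $\mu'=(\operatorname{div}V-x'V)\mu$. Since $\kappa GV=\nabla G/2$,
\[
 (\kappa g\mu)'=\tfrac12\bigl(\operatorname{tr}\nabla^2G-x'\nabla G\bigr)\mu\le(\nu-g)\mu.
\]
Under the hypotheses of (ii), it follows that $(f\kappa g\mu)'\le-\psi\mu$. Integrating over $[g_1,g_2]$ and dropping the nonnegative term at $g_2$,
\[
 \int_{g_1}^{g_2}\psi\mu\le f(g_1)\kappa(g_1)g_1\mu(g_1).
\]
Because $\mu$ is integrable, $g_1\mu(g_1)\to0$ along some sequence $g_1\downarrow0$. Letting $g_2\to\infty$ proves (ii).
\end{proof}

\begin{lemma}\label{L:F}
Let $\sigma$ range over $[0,\sqrt s]$ if $m=2$ and over $[0,\infty)$ if $m=1$. Then $F$ is nonnegative and nondecreasing in $\sigma$, and $F_g\ge-SF/2$. Moreover,
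\begin{equation}\label{eq:H}
 H(g,\sigma)=\int_0^\infty e^{-ay}q(g+y,\sigma)\,dy+Ce^{ag},
\end{equation}
where $C=C(\sigma)\ge0$, and $C=0$ if $m=1$.
\end{lemma}
\begin{proof}
Write $\rho=\rho(\sigma)$ and $k=c\rho'(\sigma)/2$, so that $c\rho\sigma=(1+mS)k$. The function $\rho(\cdot)$ is convex, so the minimum in \eqref{eq:q} is attained at $j=\sigma$ exactly when $u\ge2k$. Differentiating,
\begin{equation}\label{eq:qsigma}
 q_\sigma=\phi(c\rho)e^{-Sg}\Bigl[(u-2k)_+\,e^{(1+mS)ku}-(u+2k)\,e^{-(1+mS)ku}\Bigr].
\end{equation}
Let $a_0=1+(m-1)S\le a$. Multiply by $e^{-a_0g}$ and integrate, using $dg=u\,du$. Substitute $w=u-2k$ in the first term and $w=u$ in the second. The two integrands become the same function of $w$, and we obtain
\[
 I(g):=\int_0^ge^{-a_0y}q_\sigma(y,\sigma)\,dy=-\phi(c\rho)\int_{(u-2k)_+}^{u}w(w+2k)\,e^{-(1+mS)w(w+2k)/2}\,dw.
\]
Thus $I\le0$ and $I(\infty)=0$. Integrating by parts,
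\[
 \int_0^ge^{-ay}q_\sigma\,dy=e^{-(a-a_0)g}I(g)+(a-a_0)\int_0^ge^{-(a-a_0)y}I(y)\,dy\le0.
\]
So $F_\sigma\ge0$, and $F\ge0$ because $F(g,0)=0$. Equation \eqref{eq:H} holds with $C=-\int_0^\infty e^{-ay}q\,dy=\lim_{g\to\infty}e^{-ag}H\ge0$. If $m=1$, then $a=a_0$, so the derivative of $C$ in $\sigma$ is $-I(\infty)=0$ and $C=0$.

Now fix $\sigma>0$. The function $q_g$ is continuous in $g>0$ and bounded away from $g=0$. I claim that $e^{Sg}q_g$ is nondecreasing in $g$. For $u\ge2k$,
\begin{equation}\label{eq:qg}
 q_g=2\sigma\phi(c\rho)\,e^{-Sg}\,\frac{\sinh(c\rho\sigma u)}{u},
\end{equation}
and the claim is clear. For $u<2k$, the second term of \eqref{eq:q} contributes $-\sigma\phi(c\rho)e^{-c\rho\sigma u}/u$ to $e^{Sg}q_g$, which is increasing. If $m=1$, the first term is $\bar\Phi(c-g/(2c))$ with $g<2c^2S$. Its derivative is positive and has logarithmic derivative $1/2-g/(4c^2)\ge-S$. If $m=2$, the first term is $\bar\Phi(\sqrt{c^2-g})$ with $g<c^2$, and its derivative is positive and increasing. This proves the claim.

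By \eqref{eq:H}, $e^{Sg}H_g$ is also nondecreasing. Since $H(0+)=0$,
\[
 gF=\int_0^gH_g(y)\,dy\le H_g(g)\,\frac{e^{Sg}-1}S.
\]
Using $F\ge0$ and $x/(e^x-1)\ge1-x/2$, we get $H_g\ge(1-Sg/2)F$. As $gF_g=H_g-F$, this is $F_g\ge-SF/2$.
\end{proof}

\begin{lemma}\label{L:quad}
Let $m=1$, and integrate over the threshold $c$ to define $R=\int_0^\infty2c\,q\,dc$ and $\bar F=\int_0^\infty2c\,F\,dc$. Then $|R|\le2+g$ and $R=(g-1)\bar F-g\bar F_g$. The function $\bar F$ is nonnegative, locally Lipschitz, bounded near $g=0$, and nondecreasing in both $\sigma$ and $g$.
\end{lemma}
\begin{proof}
We have $R=\E\zeta^2-1$, where $(g,\sigma)$ is held fixed in \eqref{eq:zeta}. Since $\zeta\le|Z_v|+u/2$, the bound on $R$ holds, and Fubini's theorem shows that \eqref{eq:F}, \eqref{eq:ode}, and \eqref{eq:H} hold for $R$, $\bar F$, and $\bar H=g\bar F$, with $a=1$ and $C=0$. By \eqref{eq:zeta}, $R$ is locally Lipschitz in $(u,\sigma)$. With Lemma~\ref{L:F}, this gives everything except monotonicity in $g$.

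Fix $\sigma>0$ and let $z_0=(1-S)/(2\sigma)$. Maximizing over $j$ in \eqref{eq:zeta},
\[
 \zeta=\frac{|Z_v+\sigma u|}{1+S}\ \text{ if }Z_v\le z_0u,\qquad\zeta=\frac{Z_v+\sqrt{Z_v^2+u^2}}2\ \text{ otherwise}.
\]
Hence $R_g=\E\,h(Z_v/u)$ for the continuous function
\[
 h(z)=\frac{2\sigma(z+\sigma)}{(1+S)^2}\ \text{ if }z\le z_0,\qquad h(z)=\frac12+\frac z{2\sqrt{1+z^2}}\ \text{ otherwise}.
\]
Differentiating once more,
\begin{equation}\label{eq:Rgg}
 uR_{gg}=\int_0^\infty z\,[h'(-z)-h'(z)]\,\phi(uz)\,dz.
\end{equation}
To the left of $z_0$, $h'=2\sigma/(1+S)^2$. To the right, $h'=\frac12(1+z^2)^{-3/2}$, whose value at $z_0$ is $2S/(1+S)$ times the value on the left.

If $S\le1$, then $z_0\ge0$ and $h'$ is nonincreasing. So $R$ is convex in $g$, and so is $\bar H$ by \eqref{eq:H}. As $\bar H(0+)=0$, $\bar F=\bar H/g$ is nondecreasing.

If $S>1$, then $z_0<0$. The bracket in \eqref{eq:Rgg} is zero for $z<|z_0|$, negative from there up to some $z_1$, and positive afterward. Thus $e^{u^2z_1^2/2}uR_{gg}$ is strictly decreasing in $u$, and $R_{gg}$ changes sign at most once, from positive to negative. The same is then true of $e^{-g}\bar H_{gg}=\int_g^\infty e^{-y}R_{gg}\,dy$, and in turn of $g^2\bar F_g=\int_0^gy\bar H_{gg}\,dy$. If $\bar F_g(g)<0$ at some $g$, it follows that $\bar F(g)$ exceeds $\lim_{y\to\infty}\bar F(y)$. This limit is $1/2$, because $R_g\to h(0)=1/2$. On the other hand, as $\sigma\to\infty$, dominated convergence gives
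\[
 R\to\tfrac14\E\bigl(Z_v+\sqrt{Z_v^2+u^2}\bigr)^2-1=\tfrac12(g-1),
\]
and so $\bar F\to1/2$. Monotonicity in $\sigma$ yields $\bar F\le1/2$ everywhere, a contradiction.
\end{proof}

\begin{lemma}\label{L:curv}
Let $m=1$, $c^2\ge3.8$, and $\sigma>0$. There is $\epsilon>0$ such that
\begin{equation}\label{eq:curv}
 q_{gg}(g,\sigma)\ge\epsilon\,(4-e^{g/2})\qquad\text{for all $g>0$ other than $g_0=2c^2S$}.
\end{equation}
\end{lemma}
\begin{proof}
Primes denote derivatives in $g$. The second term of \eqref{eq:q} is convex in $g$. The first is $\bar\Phi(z)$ with $z=c-\Lambda(g)$, where $\Lambda=g/(2c)$ for $g\le g_0$ and $\Lambda=\sigma u-cS$ for $g\ge g_0$. Hence
\begin{equation}\label{eq:top}
 q''\ge\phi(z)\bigl(z\Lambda'^2+\Lambda''\bigr),\qquad0<\Lambda'\le\frac1{2c},\qquad\Lambda''\ge-\frac1{4cg}.
\end{equation}
Let $\epsilon_0=\phi(c)/(12c)$.

\emph{Small $g$.} For $g<\min\{g_0,2c^2\}$ we have $q''\ge z\phi(z)/(4c^2)\ge0$. If also $e^{g/2}\le4$, then $g<2.8$ and $1\le z\le c$, so $q''\ge\phi(c)/(4c)=3\epsilon_0$. Thus \eqref{eq:curv} holds for $g<\min\{g_0,2c^2\}$ and every $\epsilon\in(0,\epsilon_0]$.

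\emph{The inflection point.} Let $c_1=c(1+S)$ and $x=c_1\sigma u$. Let $p(g)$ be the right side of \eqref{eq:qg}, defined for all $g>0$, so that $q'=p$ for $g\ge g_0$. By the product formula for $\sinh$,
\[
 \ell(g):=\frac{p'}p=\frac{x\coth x-1}{2g}-S=\sum_{n\ge1}\frac1{g+n^2\pi^2/(2c_1^2S)}-S.
\]
So $\ell$ is convex and strictly decreasing, $\ell(\infty)=-S$, and $-g\ell'\le\ell+S$. From $x\coth x<1+x$,
\begin{equation}\label{eq:ell}
 \ell(g)<c_1\sigma/u-S\le(1-S)/2\qquad\text{for }g\ge g_0.
\end{equation}
From $\sinh x\le xe^{x^2/6}$ we get $x^2\coth^2x=x^2+x^2/\sinh^2x\ge1+2x^2/3$. Since $x^2=2c_1^2Sg$, this gives $\ell(g)>0$ whenever $1+Sg<c_1^2/3$. As $c^2/3\ge5/4$, the function $\ell$ has a unique zero $g_1$, and
\[
 g_1\ge\frac{\frac54(1+S)^2-1}S=\frac1{4S}+\frac52+\frac{5S}4\ge\frac{5+\sqrt5}2>3.6.
\]

\emph{Case $g_0\le g_1$.} Then $\ell(g_0)\ge0$, so $S<1$ by \eqref{eq:ell} and $g_0<2c^2$. Let
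\[
 \lambda=-\ell'(g_1)\le S/g_1\le1/(2c^2),\qquad\epsilon_1=\lambda p(g_1)e^{-g_1/2},\qquad\epsilon=1.2\,\epsilon_1.
\]
By \eqref{eq:ell}, $p(g)e^{-g/2}$ is decreasing for $g\ge g_0$. Also $p(g_0)\le\phi(c-g_0/(2c))/(2c)\le\phi(c)e^{g_0/2}/(2c)$. Therefore $\epsilon\le1.2\,\phi(c)/(4c^3)\le\epsilon_0$, and \eqref{eq:curv} holds for $g<g_0$.

Convexity gives $\ell(g)\ge\lambda(g_1-g)$. For $g_0<g\le g_1$ it follows that $q''=p\ell\ge\epsilon_1e^{g/2}(g_1-g)$. The function $e^{g/2}(g_1+1.2-g)$ is log-concave on $[0,g_1]$ and is at least $4.8$ at both endpoints, so it is at least $4.8$ throughout. This gives \eqref{eq:curv} on $(g_0,g_1]$. For $g=g_1+y$ with $y>0$, we have $p(g)\le p(g_1)$, so $q''\ge-\epsilon_1e^{g_1/2}y$. Here \eqref{eq:curv} follows from
\[
 1.2\,e^{y/2}-y\ge1.2-0.4y+0.15y^2>0.9>4.8\,e^{-1.8}\ge4.8\,e^{-g_1/2}.
\]

\emph{Case $g_0>g_1$.} Take $\epsilon=\epsilon_0$. At $g_0$ we have $x=g_0(1+S)$, so $\ell(g_0)<0$ and $\coth x>1$ imply $g_0(1-S)<1$. Since $g_0>3.6$, we get $S>0.72$. It therefore remains only to treat $g\ge1.44c^2$. By \eqref{eq:top} and $|z|\phi(z)\le\phi(1)$,
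\[
 -\frac{q''}{\epsilon_0}\le\frac1{\epsilon_0}\Bigl(\frac{\phi(1)}{4c^2}+\frac{\phi(0)}{4cg}\Bigr)=e^{c^2/2}\Bigl(\frac{3e^{-1/2}}c+\frac3g\Bigr)\le1.5\,e^{c^2/2}.
\]
On the other hand, $e^{g/2}-4\ge e^{c^2/2}\bigl(e^{0.22c^2}-4e^{-c^2/2}\bigr)\ge(2.3-0.6)\,e^{c^2/2}$. This proves \eqref{eq:curv}.
\end{proof}

\end{document}
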